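# The Cost of Not Assuming a Symmetry: How Much Group Structure Can a Network Learn from Data?

Claude

*Autonomous unpublished manuscript*

## Abstract

A convolutional layer is told which weights to tie, and on signals of length $d$ this cuts its sample size from order $d^2$ to order $d$. We ask how much of that saving a learner can earn when it is not told. The target is a random convolution whose coordinates have been shuffled, observed with noise level $\sigma$. With unlimited computation nearly all of the saving survives: the optimal risk drops from $1$ to $0$ at $n=2\sigma^2 d\log d$ samples. Our main theorem shows that with limited computation, measured by polynomial degree, nearly none survives. For $d\ll n\ll\sigma^2d^2/(D\log 2D)$, no estimator of degree $D$ explains more of the target, to first order, than an untied linear estimator. The bound is unconditional and covers convolutions on periodic grids of any fixed dimension. Conversely, for circular convolutions and $1\le t\ll d/\log d$, we show that $\sigma^2d^2/t$ samples suffice in time $\exp(O(t\log^2 d))$. If degree is read as the logarithm of running time, the two bounds agree up to logarithmic factors: earning the benefit of a subgroup of order $t$ takes time exponential in $t$. The proof bounds the cumulant tensors of a shuffled convolution, up to order $d/4$, by treating $1/d$ as a complex variable.

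## 1. Introduction

Weight tying saves data because someone has supplied the group. Mohammad et al. (2026) quantify the saving for linear maps on signals over a cyclic group of order $d$. Tying over a subgroup of order $k$ lowers the leading estimation error from $\sigma^2d^2/n$ to $\sigma^2d^2/(kn)$. They ask how much group structure an architecture should assume, and they advise starting from the largest group that nearly preserves the target. In their model the group action is given, so this is a choice among the divisors of $d$. Much work on learned architectures hopes to do without that information and let the data reveal which weights to tie (Neyshabur, 2020; Zhou et al., 2021). If this could be done cheaply, an architecture would need to assume nothing.

We study that possibility in the same regression model, withholding only the order of the coordinates. The target is exactly equivariant and the learner knows the abstract group. It does not know how the group acts.

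**Contributions.**

1. A *sharp statistical threshold*. Hiding the action costs only a logarithmic factor in data, with an all-or-nothing transition at $n=2\sigma^2d\log d$ (Theorem 2).
2. A *cumulant bound* for shuffled convolutions, valid up to order $d/4$ (Theorem 3).
3. A *low-degree barrier*, which is our main result. An estimator of degree $D$ can save at most a factor $O(D\log 2D)$ in samples over the dense layer (Theorem 4).
4. An *algorithm* that saves a factor $t$ in time $\exp(O(t\log^2d))$ (Theorem 5). Together with the barrier, this gives the exchange rate between data and computation (Corollary 6).

The barrier is a theorem about polynomials. Its interpretation in terms of time uses the low-degree heuristic, under which degree $D$ stands for time $\exp(\tilde\Theta(D))$ and polylogarithmic degree stands for efficient computation (Kunisky et al., 2019; Schramm and Wein, 2022). On that reading, the sample sizes are as follows.

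| Learner | Samples needed |
|---|---|
| Assumes the symmetry | order $\sigma^2 d$ |
| Learns it, with unlimited computation | $(2+o(1))\,\sigma^2d\log d$ |
| Learns it efficiently | $\sigma^2d^2$, up to logarithms |
| Ignores it | order $\sigma^2d^2$ |

## 2. Setup: a convolution in unknown coordinates

**Signals and group action.** Let $\Gamma$ be a product of $\nu$ finite cyclic groups, with $|\Gamma|=d$. Taking $\nu=1$ gives circular convolution and $\nu=2$ gives periodic images. A *labeling* is a bijection $\pi:[d]\to\Gamma$. It makes $\Gamma$ act on $\mathbb R^d$ by translating labels. In limits, $d\to\infty$ with $\nu$ and $\sigma>0$ fixed. The positive constants $C,c$ depend only on $\nu$ and may change from line to line.

**Architecture family.** The equivariant maps for the labeling $\pi$ form the $d$-dimensional space
$$\mathcal V_\pi=\{(w(\pi_i-\pi_j))_{i,j\in[d]}:\ w\in\mathbb R^\Gamma\}.$$

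**Data model.** Draw $\pi$ uniformly and, independently, a filter $w\sim\mathcal N(0,I_\Gamma)$. Put $W_{ij}=w(\pi_i-\pi_j)$ and $W^\star=W/d$, so that $\mathbb E\|W^\star\|_F^2=1$. The learner sees $n$ independent pairs
$$y=W^\star x+\sigma\xi,\qquad x,\xi\sim\mathcal N(0,I_d)\ \text{independent},$$
stored as the columns of $X,Y\in\mathbb R^{d\times n}$. A learning rule that commutes with permutations of the coordinates has the same risk for every $\pi$. For such a rule, our lower bounds also apply to unshuffled data.

**Estimator.** The excess risk is $\mathcal R(\hat W)=\mathbb E\|\hat W-W^\star\|_F^2$, and the zero estimator has risk $1$. An estimator has *degree $D$* if its entries are polynomials of degree at most $D$ in $Y$. The coefficients may be arbitrary measurable functions of $X$. We call
$$t=\sigma^2d^2/n$$
the *saving*. A learner that knows $\pi$ affords this saving by tying over a subgroup of order somewhat larger than $t$.

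Most of the analysis concerns the observation
$$O_s=\sqrt s\,W+Z,$$
where $Z$ is independent of $W$ and has independent standard Gaussian entries.

**Proposition 1 (Reduction to denoising).** Fix $X$ and $s>0$.

(a) If $XX^\top\preceq s\sigma^2d^2I$, then for every estimator based on $Y$ there is one based on $O_s$ with no larger risk. If the first has degree $D$, so does the second.

(b) If $XX^\top\succeq s\sigma^2d^2I$, then $O_s$ can be simulated from $(X,Y)$ in polynomial time.

All proofs are in Appendices A–C.

## 3. Risk, hardness, and the exchange rate

We first determine what the data contain.

**Theorem 2 (All-or-nothing).** Fix $\beta>0$ and let $n=\lfloor 2\beta\sigma^2d\log d\rfloor$. The smallest risk of any estimator tends to $1$ if $\beta<1$ and to $0$ if $\beta>1$.

Thus discovering the action costs only a logarithmic factor in samples. Whether a polynomial can use those samples is governed by the joint cumulants of the entries of $W$. Let $\kappa_m$ be the tensor of cumulants $\kappa(W_{e_1},\dots,W_{e_m})$, indexed by $e_1,\dots,e_m\in[d]^2$.

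**Theorem 3 (Cumulants of a shuffled convolution).** For $2\le m\le d/4$,
$$\|\kappa_m\|_F\le d\cdot m!\,(C\log m)^{m/2}.$$

The dimension enters only to the first power, whatever the order $m$. The proof has three steps.

First, two entries of $W$ are tied when their four labels satisfy one linear equation. A rank count for systems of such equations shows that a cumulant involving $v$ distinct coordinates is $O(d^{1-v/2})$ for fixed $m$ (Lemma 7).

Second, each cumulant extends to a rational function of $z=1/d$. The Schwarz lemma then reduces the problem in dimension $d$ to one in dimension $4m$, where moments can be bounded directly (Lemmas 8 and 9).

Third, passing directly from moments to cumulants loses a factor $m^{m/2}$. We avoid most of this loss by first dividing the moment generating function by the contribution of the cumulants of order at most $\lceil\log m\rceil$.

**Theorem 4 (Low-degree barrier).** Let $s=(\sqrt n+2\sqrt d)^2/(\sigma^2d^2)$. If $1\le D\le d/8$ and $sD\log(2D)\le c$, then every estimator of degree $D$ satisfies
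$$\mathcal R(\hat W)\ \ge\ 1-s-C\,(s^3+1/d).\tag{1}$$
The same bound holds for its worst-case risk over $W^\star\in\bigcup_\pi\mathcal V_\pi$ with $\|W^\star\|_F\le2$.

The coefficient of $s$ in (1) is optimal. Indeed, $\mathbb E\langle W^\star,YX^\top\rangle=n$ and $\mathbb E\|YX^\top\|_F^2=n(n+d+1+\sigma^2d^2)$. The best multiple of $YX^\top$, which ties no weights, therefore has risk
$$1-\frac{n}{n+d+1+\sigma^2d^2}.\tag{2}$$
For $d\ll n\ll d^2$, both (1) and (2) equal $1-(1+o(1))/t$.

Theorem 4 has two immediate extensions. A convolution is equivariant under every subgroup of $\Gamma$, so the worst-case bound holds at every level of the subgroup lattice once the action is hidden. Also, (1) persists if an independent symmetry-breaking matrix is added to $W^\star$. To see this, condition on that matrix and subtract its contribution from $Y$ and from $\hat W$, which preserves the degree.

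More computation does buy a larger saving.

**Theorem 5 (Trading time for data).** Let $\Gamma$ be cyclic and $1\le t=o(d/\log d)$. There is an estimator that uses $n=\sigma^2d^2/t$ samples, runs in time $\exp(O(t\log^2d))$, and has risk tending to $0$.

The estimator guesses $O(t\log d)$ consecutive coordinates, reads part of the filter from them, and uses it to locate the remaining coordinates one at a time.

**Corollary 6 (Exchange rate).** Let $\Gamma$ be cyclic, $t\to\infty$ and $t=o(d/\log d)$. For every $1\le D\le ct/\log t$, the best risk at degree $D$ is $1-(1+o(1))/t$. In time $\exp(O(t\log^2d))$, risk $o(1)$ is attainable.

By Theorem 2, savings beyond $(1+o(1))\,d/(2\log d)$ are impossible. The corollary therefore spans the range between the dense layer and the statistical limit.

## 4. Related work

**Benefits of a known symmetry.** Gains from exact invariance or equivariance are quantified by Elesedy and Zaidi (2021) and Mei et al. (2021). Petrache and Trivedi (2023) treat approximate symmetry, and Mohammad et al. (2026) compare the subgroups of a known cyclic action. We take the regression model from the last paper, and our proofs do not use its results. Li et al. (2021) and Lahoti et al. (2024) separate convolutional from fully connected networks by statistical lower bounds for symmetric learning rules. By Theorem 2, an argument based on permutation symmetry alone can give only a logarithmic separation here. Malach and Shalev-Shwartz (2021) and Waber et al. (2026) prove separations for networks trained by gradient methods.

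**Learning the symmetry.** Soleymani et al. (2026) learn an unknown subgroup of a known group at the known-symmetry rate, in time polynomial in its index. Tahmasebi and Weber (2026) give a related guarantee for noiseless dynamical systems, in time polynomial in the number of candidate groups. For a hidden convolution, both the index in $S_d$ and the number of candidates are superexponential in $d$. Theorem 4 is evidence that such guarantees have no efficient analogue in this setting, even for linear targets.

**Low-degree bounds with hidden permutations.** We use the cumulant inequality of Schramm and Wein (2022). Berenfeld et al. (2024) study computational trade-offs for permuted Toeplitz matrices. The closest work is that of Even et al. (2025), who build on Féray (2018) to bound cumulants under a uniform permutation. They prove hardness for a shuffled band matrix. At unit noise, their hard instances have squared norm at most about $d^{3/2}$, which corresponds here to $n\approx\sigma^2d^{3/2}$. Theorem 4 reaches the dense scale $\sigma^2d^2$, with nearly linear dependence on the degree.

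**Techniques.** Combining an expansion in $1/d$ with a rough a priori bound is the idea of the polynomial method of Chen et al. (2024). Theorem 2 applies a criterion of Niles-Weed and Zadik (2020), and our part is the overlap estimate. Wu et al. (2022) prove a similar transition for graph matching. Guessing a few correspondences and extending them, as in Theorem 5, is familiar from seeded graph matching (Mossel and Xu, 2020).

## 5. Limitations

(i) Theorem 4 does not rule out every efficient algorithm, and some formulations of the low-degree heuristic have counterexamples (Buhai et al., 2025).

(ii) The lower bound concerns degree and the upper bound concerns time. We do not construct a successful polynomial of degree $\tilde O(t)$, and we do not claim that the logarithmic factors are optimal.

(iii) The filter is Gaussian with full support. Short or smooth filters have sparse or low-rank structure, which a learner can use without finding the group.

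(iv) The group is abelian with a bounded number of generators, and the target is linear. We report no experiments.

## 6. Conclusion

A shuffled convolution can be learned from barely more data than a known one. Low-degree estimators nevertheless need almost as many samples as a dense layer, and each factor saved requires a nearly proportional increase in degree. In this model the reason to build a symmetry into an architecture is mainly computational. Under the low-degree heuristic, a learner with running time $T$ can discover only the benefit of a group of order about $\log T$, up to factors polylogarithmic in $d$. Any larger benefit has to come from an assumption.

## Impact Statement

This work is theoretical. It suggests that methods for learning weight sharing should be evaluated at sample sizes where an untied model still fails, and that their computational cost should be reported with the data they save.

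## Appendix A. Proofs

This appendix proves everything except Theorem 3, which is proved in Appendices B and C. We use the standard bounds that $\|X\|_{\rm op}\le\sqrt n+2\sqrt d$ and, for $n\ge d$, that the least singular value of $X$ is at least $\sqrt n-2\sqrt d$. Each fails with probability at most $e^{-d/2}$ (Davidson and Szarek, 2001).

**Proof of Proposition 1.** (a) Let $\Xi$ have independent rows with law $\mathcal N(0,\sigma^2I-X^\top X/(sd^2))$. Jointly with $W$, the matrix $O_sX/(d\sqrt s)+\Xi$ has the law of $Y$. Substitute it into the estimator and average over $\Xi$. This does not increase the degree, and by Jensen's inequality it does not increase the risk.

(b) The matrix $d\sqrt s\,YX^\top(XX^\top)^{-1}$ equals $\sqrt sW$ plus noise with independent Gaussian rows of covariance $s\sigma^2d^2(XX^\top)^{-1}\preceq I$. Add independent noise to bring this covariance to $I$. ∎

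**Proof of Theorem 2.** Let $r(s)=d^{-2}\,\mathbb E\|W-\mathbb E[W\mid O_s]\|_F^2$ and $s_*=2\log d/d$. Since $n/d\to\infty$, Proposition 1 reduces the theorem to showing that $r(\beta s_*)$ tends to $1$ for $\beta<1$ and to $0$ for $\beta>1$.

We use Theorem 2 of Niles-Weed and Zadik (2020). Let $U,U'$ be independent and uniform on a set of $M\to\infty$ unit vectors. Suppose that for every $\theta\in[0,1]$,
$$\limsup\frac{\log\mathbb P(\langle U,U'\rangle\ge\theta)}{\log M}\le-\frac{2\theta}{1+\theta}.$$
Then, for $\beta<1$, the minimum mean squared error for estimating $U$ from $\sqrt{2\beta\log M}\,U+Z$ tends to $1$.

*Typical filters.* Let $F=(w(a-b))_{a,b\in\Gamma}$. Call $w$ typical if its values are distinct and
$$\|w\|_\infty\le\log d,\qquad \|F\|_{\rm op}\le\sqrt d\log d,\qquad \|(F_{ab}^2-1)_{a,b}\|_{\rm op}\le d^{0.8}.$$
The two operator norms are the largest moduli of the Fourier coefficients of $w$ and $w^2-1$. The former coefficients are Gaussian with variance $O(d)$, and the latter have fourth moments $O(d^2)$. By a union bound, $w$ is typical with probability tending to $1$.

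Reveal $w$ to the learner, and suppose it is typical. Only translations of $\Gamma$ preserve $F$. So $W$ is uniform on $M=(d-1)!$ matrices, each of squared norm $(1+o(1))d^2$. The inner product of two independent copies has the law of $\sum_{a,b}H_{ab}$, where $H_{ab}=F_{ab}F_{\tau a,\tau b}$ and $\tau$ is a uniform permutation of $\Gamma$.

*The overlap estimate.* Fix $\theta\in(0,1]$ and $0<\eta<\theta/3$, and suppose $\sum H_{ab}\ge\theta\|F\|_F^2$. Let $A_1$ be the set of rows of $H$ with sum at least $\eta d$. Let $A_2$ be the set of columns whose sum over $A_1$ is at least $\eta d$. Using $2H_{ab}\le F_{ab}^2+F_{\tau a,\tau b}^2$ and typicality,
$$\sum_{a,b}H_{ab}\le\sum_{A_1\times A_2}H_{ab}+2\eta d^2\le|A_1||A_2|+d^{1.8}+2\eta d^2.$$
For large $d$, one of the two sets therefore has size at least $\alpha d$, where $\alpha=\sqrt{\theta-3\eta}$. After transposing if necessary, there are sets $A,B$ with $|A|\ge\alpha d$ and $\sum_{b\in B}H_{ab}\ge\eta d$ for all $a\in A$.

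Keep each element of $B$ independently with probability $1/\log d$. Since $|H_{ab}|\le\log^2d$, Hoeffding's inequality shows that some outcome $B'$ satisfies
$$|B'|\le\frac{2d}{\log d},\qquad \sum_{b\in B'}F_{ab}F_{\tau a,\tau b}\ge\frac{\eta d}{2\log d}\quad\text{for all }a\in A.$$
There are $e^{O(d)}$ choices for $A$, $B'$ and $\tau|_{B'}$. Given these, the last sum is coordinate $\tau a$ of $F\zeta_a$, for a known vector with $\|\zeta_a\|^2\le\|w\|^2\le2d$. As $\|F\zeta_a\|^2\le2d^2\log^2d$, there are at most $8\eta^{-2}\log^4d$ possible values of $\tau a$. The points outside $A$ have at most $d^{(1-\alpha)d}$ joint images.

The event therefore has probability at most $\exp(-(\alpha-o(1))d\log d)$. Let $\eta\to0$ and note that $\sqrt\theta\ge2\theta/(1+\theta)$. The criterion applies to every sequence of typical filters, so $r(\beta s_*)\to1$ for $\beta<1$.

*Above the threshold.* The I-MMSE identity (Guo et al., 2005) and the chain rule give
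$$\frac{d^2}2\int_0^sr(u)\,du=I(W;O_s)\le\log d!+\frac d2\log(1+sd).$$
Hence $\int_0^\beta r(us_*)\,du\le1+o(1)$. The integral over $[0,1]$ already tends to $1$. Since $r$ is nonincreasing, $r(\beta s_*)\to0$ for $\beta>1$. ∎

**Proof of Theorem 4.** By Proposition 1(a), it suffices to prove (1) for polynomials in $O_s$. The exceptional designs cost at most $e^{-d/2}$.

We use Theorem 2.2 of Schramm and Wein (2022). Suppose a signal $(\Theta_e)_e$ is observed in independent standard Gaussian noise, $\psi$ is a function of the signal, and all moments are finite. Then every polynomial $f$ of degree at most $D$ in the observations satisfies
$$\mathbb E(f-\psi)^2\ge\mathbb E\psi^2-\sum_{j=0}^D\frac1{j!}\sum_{e_1,\dots,e_j}\kappa(\psi,\Theta_{e_1},\dots,\Theta_{e_j})^2.$$

Given $\pi$, the covariance of $W$ is $d$ times the projection onto $\mathcal V_\pi$. Every $\mathcal V_\pi$ contains $I$ and $\mathbf 1\mathbf 1^\top$. Let $\Pi_0$ be the projection onto their span. Apply the inequality to the coordinates of $W$ in an orthonormal basis of $\ker\Pi_0$ and sum. These coordinates have total variance $d^2-2d$, and odd cumulants vanish. Thus
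$$d^2\,\mathcal R(\hat W)\ge d^2-2d-s\|\kappa_2-d\Pi_0\|_F^2-\sum_{m=4}^{D+1}\frac{s^{m-1}\|\kappa_m\|_F^2}{(m-1)!}.\tag{3}$$

An entry of $\kappa_2$ is the probability that two entries of $W$ are tied. Diagonal entries of $W$ are tied to each other and to nothing else, which contributes $d^2$ to $\|\kappa_2\|_F^2$. For $i\ne j$, the row of $\kappa_2$ indexed by $(i,j)$ has diagonal entry $1$, and its other entries sum to $d-1$. The one indexed by $(j,i)$ is at most $2^\nu/(d-1)$. The rest are at most $1/(d-3)$, because a tie prescribes the label of a new coordinate. So $\|\kappa_2\|_F^2\le3d^2+Cd$, and
$$\|\kappa_2-d\Pi_0\|_F^2=\|\kappa_2\|_F^2-2d^2\le d^2+Cd.$$

Since $D+1\le d/4$, Theorem 3 bounds the $m$th term of the sum in (3) by $d^2s^{m-1}(Cm\log m)^m$. If $c$ is small, then $Csm\log m\le1/2$ for all $m\le2D$. The sum is then at most
$$d^2s^3\sum_{m\ge4}(Cm\log m)^4\,2^{4-m}=O(d^2s^3).$$
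This proves (1).

For the worst-case statement, we may assume that the risk is at most $1$ whenever $\|W^\star\|_F\le2$. On each $\mathcal V_\pi$ the risk is a polynomial of degree at most $2D$ in $W^\star$. Indeed, it is an average over $X$ of nonnegative such polynomials, and boundedness on a ball makes their coefficients integrable. Chebyshev's growth bound along lines shows that the risk is at most $\|W^\star\|_F^{2D}$ outside the ball.

Under the prior, $u=\|W^\star\|_F^2$ has law $\chi_d^2/d$. For $u>4$ we have $u^D\le u^{d/8}\le e^{du/4-0.8d}$, and $\mathbb Ee^{du/4}=2^{d/2}$. So targets outside the ball contribute at most $e^{-0.4d}$ to $\mathcal R(\hat W)$, and the claim follows from (1). ∎

**Proof of Theorem 5.** Since $n/d\to\infty$, Proposition 1(b) supplies $O=O_s$ with $s=1/(2t)$, with probability tending to $1$. If it does not, output $0$. Let $q=\lceil C_0t\log d\rceil$ for a large constant $C_0$, so that $q=o(d)$.

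For each ordered tuple $(i_1,\dots,i_{2q})$ of distinct coordinates, compute
$$\hat w(a)=\frac1{q\sqrt s}\sum_{b=1}^qO_{i_{a+b},\,i_b},\qquad a=1,\dots,q.$$
Then, for $p=2q+1,\dots,d$ in turn, let $i_p$ be the unused coordinate $u$ with the largest score $\sum_{a=1}^q\hat w(a)O_{u,i_{p-a}}$. This yields a candidate labeling $i_p\mapsto p$. Let $\tilde W$ be the point nearest to $O/\sqrt s$ in the union of the spaces $\mathcal V_{\pi'}$ over all candidates $\pi'$. Output the projection of $\tilde W/d$ onto the Frobenius ball of radius $2$. The running time is $d^{2q+O(1)}$.

We show that the true labeling is a candidate. Put $i_p=\pi^{-1}(p)$ for all $p$. The errors $\hat w(a)-w(a)$ are then independent with variance $1/(qs)$. By Gaussian concentration and the Hanson–Wright inequality, with probability tending to $1$ we have, for all $g\in\Gamma$,
$$\sum_{a=1}^q(\hat w(a)-w(a))^2\le\frac q{100},\qquad\sum_{a=1}^qw(a+g)^2\le2q,\qquad\Big|\sum_{a=1}^qw(a)w(a+g)-q\mathbf 1_{g=0}\Big|\le\frac q{10}.$$
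At step $p$, the signal part of the score of a coordinate with label $p+g$ is $\sqrt s\sum_a\hat w(a)w(a+g)$. This is at least $\frac34q\sqrt s$ for $g=0$ and at most $\frac14q\sqrt s$ otherwise.

The noise part uses a row of $Z$ outside the initial tuple. Given $\hat w$, it is Gaussian with variance $\|\hat w\|^2\le2q$. With probability tending to $1$, it is at most $4\sqrt{q\log d}<\frac14q\sqrt s$ in absolute value for all $u$ and $p$. By induction on $p$, the run started from the true tuple returns $\pi$.

When $\pi$ is a candidate, the nearest-point property gives
$$s\|\tilde W-W\|_F^2\le4\max_{\pi'}\|\mathrm{Proj}_{\mathcal V_{\pi'}+\mathcal V_\pi}Z\|_F^2,$$
with the maximum over all $d!$ labelings. Each space has dimension at most $2d$, so the right side is $O(d\log d)$ with probability tending to $1$. Thus $\|\tilde W/d-W^\star\|_F^2=O(t\log d/d)\to0$. Finally, $\|W^\star\|_F\le2$ with probability tending to $1$, the output is bounded, and $\mathbb E\|W^\star\|_F^4=O(1)$. So the risk tends to $0$. ∎

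**Proof of Corollary 6.** In Theorem 4 we have $s=(1+o(1))/t$ and $1/d=o(s)$. Its hypotheses hold for $D\le ct/\log t$ and large $d$. Combine (1), (2) and Theorem 5. ∎

## Appendix B. Cumulants as Functions of $1/d$

**Setup.** Call coordinates *vertices* and ordered pairs of vertices *edges*. For a finite vertex set $V$, let $(b_i)$ be the standard basis of $\mathbb Z^V$. A *form* $\ell\in\mathbb Z^V$ is evaluated on labels by $\ell(\pi)=\sum_i\ell(i)\pi_i$. Write $\mathbf 1_\ell$ for the indicator of $\ell(\pi)=0$.

Given $\pi$, the matrix $W$ is centered Gaussian, and the covariance of $W_{ij}$ and $W_{i'j'}$ is $\mathbf 1_\ell$ for
$$\ell=b_i-b_j-b_{i'}+b_{j'}.$$
Such a form is zero, a *collision* $b_i-b_j$ with $i\ne j$, or a *tie*, meaning that $\|\ell\|_1=4$.

For edges $e_1,\dots,e_m$ and a pairing $P$ of $[m]$, let $S_P$ be the list of forms of the paired edges. For a list $S$, let $\kappa(S)$ be the joint cumulant of its indicators. Wick's formula and the law of total cumulance give
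$$\mathbb E\prod_aW_{e_a}=\sum_P\mathbb E\prod_{\ell\in S_P}\mathbf 1_\ell,\qquad\kappa(W_{e_1},\dots,W_{e_m})=\sum_P\kappa(S_P).\tag{4}$$

Let $V(S)$ be the union of the supports of the forms in $S$, and let $\operatorname{rk}S$ be their rank over $\mathbb Q$. Spans are taken over $\mathbb Q$. Let $\Lambda(S)$ be the lattice that the forms generate, and let $\operatorname{Tor}(S)$ be the torsion subgroup of $\mathbb Z^V/\Lambda(S)$. Our forms have Euclidean norm less than $3$, so Hadamard's inequality gives $|\operatorname{Tor}(S)|\le3^{\operatorname{rk}S}$. Also, $|\operatorname{Hom}(G,\Gamma)|\le|G|^\nu$ for every finite abelian group $G$.

**The variable $z$.** For independent uniform labels, all forms in $S$ vanish with probability
$$|\operatorname{Hom}(\operatorname{Tor}(S),\Gamma)|\;z^{\operatorname{rk}S},\qquad z=1/d.\tag{5}$$
The restriction of a uniform labeling to $V$ has the law of independent labels conditioned to be distinct. By inclusion–exclusion, all the moments and cumulants above are rational expressions in the quantities (5).

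We keep the first factor of (5) fixed and let $z$ be a complex variable. For all large primes $p$, the resulting rational functions take at $z=1/(dp)$ the true values for the group $\Gamma\times\mathbb Z_p$. Every probabilistic identity used below is therefore an identity of rational functions. In particular, these functions do not change when $V$ is enlarged.

The probability that $v$ labels are distinct is $\prod_{i<v}(1-iz)$. So moments and cumulants on $v$ vertices have no poles in $|z|\le1/v$. We write $\operatorname{ord}$ for the order of vanishing at $z=0$.

**Lemma 7 (Order of vanishing).** If $e_1,\dots,e_m$ involve $v$ distinct vertices, then
$$\operatorname{ord}\kappa(W_{e_1},\dots,W_{e_m})\ge v/2-1.$$

**Proof.** For lists of ties and collisions, define
$$g(T)=|V(T)|-2\operatorname{rk}T,\qquad\gamma(S)=\min_{\emptyset\ne T\subseteq S}g(T).$$
Always $\gamma(S)\le2$, and $\gamma(S)\le0$ if $S$ contains a collision. We also have
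$$\max(\gamma(S),1)\le\tfrac12|\operatorname{supp}u|\quad\text{for every nonzero }u\in\operatorname{span}S.\tag{6}$$
Indeed, the coordinates of $u$ sum to zero, so $|\operatorname{supp}u|\ge2$. Write $u$ as a combination, with nonzero coefficients, of an independent sublist $T$. Every vertex of $V(T)$ outside $\operatorname{supp}u$ lies in at least two forms of $T$. Hence $2|V(T)|-|\operatorname{supp}u|\le4|T|$, which gives (6).

Call $S$ *consistent* if the lattice generated by its ties contains no collision.

*Step 1: independent labels.* Let $\kappa_\emptyset$ denote cumulants for independent labels. We claim that for consistent $S$,
$$2\operatorname{ord}\kappa_\emptyset(S)\ge|V(S)|-\gamma(S).$$
By (5), the moment–cumulant formula and subadditivity of rank, $\operatorname{ord}\kappa_\emptyset(S)\ge\operatorname{rk}S$. Let $T$ be inclusion-maximal among the minimizers of $g$. If $T=S$, the claim follows. Otherwise we show that the indicators of $T$ are independent of those of $S\setminus T$, so that $\kappa_\emptyset(S)=0$.

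First suppose that the spans of $T$ and $S\setminus T$ intersect nontrivially. Choose a minimal $Q\subseteq S\setminus T$ whose span meets $\operatorname{span}T$ nontrivially. Then $\operatorname{rk}(T\cup Q)=\operatorname{rk}T+|Q|-1$, and there is a nonzero vector $u=\sum_{\ell\in Q}c_\ell\ell\in\operatorname{span}T$ with every $c_\ell\ne0$.

There are at most $4|Q|$ incidences between forms of $Q$ and vertices in their supports. At least two occur in $\operatorname{supp}u\subseteq V(T)$. Each vertex of $V(Q)\setminus V(T)$ accounts for at least two. So there are at most $2|Q|-1$ such new vertices.

If there are exactly $2|Q|-1$, then all forms of $Q$ are ties with coefficients $\pm1$, each new vertex lies in exactly two of them, and exactly two incidences occur in $V(T)$, at distinct vertices. Then $\sum_{\ell\in Q}\operatorname{sign}(c_\ell)\ell$ cancels at every new vertex and is a collision. This contradicts consistency. Hence there are at most $2|Q|-2$ new vertices. It follows that $g(T\cup Q)\le g(T)$, contradicting maximality.

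So the two spans meet only in $0$. Let $\Lambda_1$ and $\Lambda_2$ be their sets of integer points. Suppose that $\Lambda_1+\Lambda_2$ misses an integer point of $\operatorname{span}S$. Write that point as $u_1+u_2$, with $u_1\in\operatorname{span}T$ and $u_2\in\operatorname{span}(S\setminus T)$. Then $u_2$ is not integral. Expand it in an independent sublist of $S\setminus T$, and let $Q\ne\emptyset$ consist of the forms with non-integer coefficients $c_\ell$.

At a vertex $i\in V(Q)\setminus V(T)$, the sum $\sum_{\ell\in Q}c_\ell\ell(i)$ is an integer. This forces $\sum_{\ell\in Q}|\ell(i)|\ge2$. So adding $Q$ to $T$ adds at most $2|Q|$ vertices and raises the rank by $|Q|$. This again contradicts maximality.

Therefore bases of $\Lambda_1$ and $\Lambda_2$ together extend to a basis of $\mathbb Z^V$. The values of such a basis on independent uniform labels are independent, as required.

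*Step 2: distinct labels, consistent lists.* For a set $H$ of collisions, let $\kappa_H$ denote cumulants conditional on $\mathbf 1_\delta=0$ for all $\delta\in H$. We claim that for consistent $S$,
$$2\operatorname{ord}\kappa_H(S)\ge|V(S)|-\max(\gamma(S),0).$$
Step 1 covers $H=\emptyset$. To add a collision $\delta$ to $H$, put $E=\exp(\sum_{\ell\in S}\theta_\ell\mathbf 1_\ell)$ and write
$$\log\mathbb E_H[(1-\mathbf 1_\delta)E]=\log\mathbb E_HE+\log\Big(1-\frac{\mathbb E_H[\mathbf 1_\delta E]}{\mathbb E_HE}\Big).$$
The coefficient of $\prod_{\ell\in B}\theta_\ell$ in the last fraction is $\kappa_H(B,\delta)$, the cumulant of $B$ with $\delta$ appended. Comparing multilinear coefficients gives
$$\kappa_{H\cup\{\delta\}}(S)=\kappa_H(S)-\sum_{\mathcal B}(|\mathcal B|-1)!\prod_{B\in\mathcal B}\frac{\kappa_H(B,\delta)}{1-\mathbb E_H\mathbf 1_\delta},$$
where $\mathcal B$ ranges over the partitions of $S$. The denominators are $1+O(z)$. Each list $(B,\delta)$ is consistent and contains a collision, so by induction its cumulant has order at least $|V(B)|/2$. Every product therefore has order at least $|V(S)|/2$, and the claim follows.

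*Step 3: distinct labels, arbitrary lists of ties.* Now let $H$ contain all collisions, so that $\kappa_H=\kappa$. We prove by induction on $|S|$ that every list of ties satisfies
$$2\operatorname{ord}\kappa(S)\ge|V(S)|-\max(\gamma(S),1).\tag{7}$$
By Step 2 we may assume that $S$ is inconsistent. Choose a minimal $T\subseteq S$ that generates a collision, say $\sum_{\ell\in T}c_\ell\ell=b_i-b_j$ with integer coefficients. Then $\prod_{\ell\in T}\mathbf 1_\ell=0$ identically. The formula for a cumulant with a product as one argument (Leonov and Shiryaev, 1959) gives
$$0=\kappa\Big(\prod_{\ell\in T}\mathbf 1_\ell,\ (\mathbf 1_\ell)_{\ell\in S\setminus T}\Big)=\kappa(S)+\sum_{\mathcal B}\prod_{B\in\mathcal B}\kappa(B).$$
Here $\mathcal B$ ranges over the partitions of $S$ into at least two blocks, each of which meets $T$.

For such a partition, put $u_B=\sum_{\ell\in T\cap B}c_\ell\ell$. By minimality of $T$, every $u_B$ is nonzero. By induction and (6), twice the order of the product is at least
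$$\sum_{B\in\mathcal B}\Big(|V(B)|-\tfrac12|\operatorname{supp}u_B|\Big).$$
Each vertex of $V(S)$ contributes at least $1$ to this sum, unless it lies in exactly one $V(B)$ and belongs to $\operatorname{supp}u_B$. In that case it contributes $1/2$. Since $\sum_Bu_B=b_i-b_j$, only $i$ and $j$ can be exceptions. So the sum is at least $|V(S)|-1$, which proves (7).

*Conclusion.* Consider a term $\kappa(S_P)$ of (4). If all its forms are ties, then $|V(S_P)|=v$, and (7) applies with $\gamma\le2$. Otherwise one of the indicators is constant, and the term vanishes unless $m=2$ and the form is zero. In that case $v\le2$. ∎

## Appendix C. From Orders of Vanishing to Norm Bounds

**Setup.** A *pattern polynomial* of degree $m$ is a formal expression
$$\Phi(A)=\sum_{e_1,\dots,e_m\in\mathbb N^2}\phi(e_1,\dots,e_m;z)\,A_{e_1}\cdots A_{e_m}.$$
Its coefficients are required to be symmetric in the $m$ edges, invariant under renaming vertices, and rational in $z$ with no poles in $|z|\le1/(4m)$. For an integer $N\ge4m$, define
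$$\|\Phi\|_N=\max_{|z|\le1/N}\Big(\sum_{e_1,\dots,e_m\in[N]^2}|\phi(e_1,\dots,e_m;z)|^2\Big)^{1/2}.$$
The coefficient tensor of a product is the symmetrized tensor product, and symmetrization is an orthogonal projection. Hence $\|\Phi\Psi\|_N\le\|\Phi\|_N\|\Psi\|_N$.

In particular, let $G=1+\sum_{j\ge1}G_j$ be a series of pattern polynomials, with subscripts denoting degree. Expanding the logarithm over the $2^{m-1}$ compositions of $m$ shows that
$$\|G_j\|_N\le K^j\ \text{ for all }j\le m\quad\Longrightarrow\quad\|(\log G)_m\|_N\le(2K)^m.\tag{8}$$

Say that $\Phi$ has *slack* $h$ if each coefficient involving $v$ vertices has order at least $v/2-h$.

Let $M=\mathbb E\exp\langle A,W\rangle$ and $L=\log M$, as formal series with coefficients continued in $z$ as in Appendix B. The coefficients of $m!\,M_m$ are moments and those of $m!\,L_m$ are cumulants. By Lemma 7, $L_m$ has slack $1$. Slack adds under products, and $L_1=0$. So $M_m=(\exp L)_m$ has slack $m/2$.

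**Lemma 8 (Change of dimension).** If $\Phi$ has degree $m\ge1$ and slack $h$, then for all $N\ge4m$,
$$\|\Phi\|_N\le3^m\Big(\frac N{4m}\Big)^h\|\Phi\|_{4m}.$$

**Proof.** A coefficient depends only on the equality pattern of the $2m$ endpoints. Let $a_v(z)$ be the vector containing one coefficient for each pattern with $v$ distinct vertices. The sum defining $\|\Phi\|_N^2$ equals
$$\sum_{v\le2m}N(N-1)\cdots(N-v+1)\,|a_v(z)|^2.$$
Taking $N=4m$ shows that $|a_v(z)|^2\le(2m)^{-v}\|\Phi\|_{4m}^2$ on $|z|\le1/(4m)$. By the Schwarz lemma for vector-valued functions, on $|z|\le1/N$ this bound may be multiplied by $(4m/N)^{v-2h}$. When $v<2h$ this is trivial. Therefore
$$\|\Phi\|_N^2\le\Big(\frac N{4m}\Big)^{2h}\|\Phi\|_{4m}^2\sum_{v\le2m}2^v,$$
and the last sum is at most $9^m$. ∎

**Lemma 9 (Moments in dimension $4m$).** $\|M_m\|_{4m}\le C^m$.

**Proof.** We may assume that $m$ is even. Put $N=4m$. Let $\mu(S;z)$ be the continued probability that all forms of $S$ vanish under distinct labels. Call $S$ *realizable* if $\mu(S;\cdot)$ is not identically zero. In that case $S$ has a solution with distinct labels in $\Gamma\times\mathbb Z_p$ for all large primes $p$.

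*One list of forms.* We first show that for $S$ on $v\le2m$ vertices,
$$|\mu(S;z)|\le C^mN^{-\operatorname{rk}S}\qquad\text{for }|z|\le1/N.\tag{9}$$
The denominator $\prod_{i<v}(1-iz)$ has modulus at least $2^{-v}$. The numerator is the expectation, for independent labels, of $\prod_{\ell\in S}\mathbf 1_\ell\prod_\delta(1-\mathbf 1_\delta)$, with one collision $\delta$ for each pair of vertices.

Go through the collisions in a fixed order, starting with $F=\emptyset$. If $\delta\in\operatorname{span}(S\cup F)$, retain the factor $1-\mathbf 1_\delta$. Otherwise split it into the terms $1$ and $-\mathbf 1_\delta$, and add $\delta$ to $F$ in the second term.

Each final set $F$ arises at most once. Its term has expectation $\pm n_Fz^{\operatorname{rk}S+|F|}$, where $n_F$ counts the homomorphisms $\operatorname{Tor}(S\cup F)\to\Gamma$ that are nonzero on every retained collision. Since $n_F\le3^{\nu v}$, the numerator has modulus at most $3^{\nu v}N^{-\operatorname{rk}S}(1+1/N)^{2m^2}$. This proves (9).

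*Two pairings.* Fix pairings $P,P'$ of $[m]$ whose union has $k$ cycles, counting common pairs as cycles. We claim that
$$\sum N^{-\operatorname{rk}S_P-\operatorname{rk}S_{P'}}\le C^mN^{m+k},\tag{10}$$
where the sum is over $(e_1,\dots,e_m)\in([N]^2)^m$ for which both lists are realizable.

To prove this, we generate a sequence of edges at random, moving along each cycle in turn. For each of the two pairings we maintain an independent list $R$ of recorded forms, initially empty, and a homomorphism $\varphi:\operatorname{Tor}(R)\to\Gamma$.

The first edge of a cycle is uniform in $[N]^2$. Each later edge is paired with its predecessor by $P$ or by $P'$, and we use the $R$ and $\varphi$ of that pairing. Toss a fair coin.

- On heads, choose the edge uniformly. If its form with the predecessor is outside $\operatorname{span}R$, record it. The old torsion group then embeds in the new one. Extend $\varphi$ by a uniformly random extension.
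- On tails, choose the first endpoint uniformly. Take as second endpoint the unique vertex for which the form lies in $\operatorname{span}R$ and is annihilated by $\varphi$.

Stop without output if a required choice does not exist, or if the second endpoint is not unique.

Fix a sequence counted in (10). For each pairing, fix an injective solution $[N]\to\Gamma\times\mathbb Z_p$ with $p$ large. It induces a homomorphism from each relevant torsion group to $\Gamma$. Consider the run that produces this sequence, gets heads exactly when the rank increases, and always selects the induced homomorphisms. At each tails step the true endpoint qualifies. No other vertex does, because the equation determines its label and the solution is injective.

At each extension, the number of choices is at most the $\nu$th power of the index of the old torsion group in the new one. These indices multiply to the orders of the final torsion groups. If $r$ forms are recorded in total, the run therefore has probability at least
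$$N^{-2k}\,(2N)^{-(m-k)}\,N^{-r}\,3^{-\nu r}.$$
Here $r\le m$ and $r\le\operatorname{rk}S_P+\operatorname{rk}S_{P'}$. The probabilities of distinct outputs sum to at most $1$, which proves (10).

*Summation.* There are at most $m^{m/2}$ pairings $P$. For each of them,
$$\sum_{P'}N^{k}=N(N+2)\cdots(N+m-2)\le(5m)^{m/2}.$$
Expanding the square of (4) and using (9) and (10) gives $(m!)^2\|M_m\|_N^2\le C^mm^{2m}$. The lemma follows from $m!\ge(m/e)^m$. ∎

**Proof of Theorem 3.** By Lemmas 8 and 9,
$$\|M_i\|_{4j}\le C^i(j/i)^{i/2}\qquad(1\le i\le j).\tag{11}$$
The right side is at most $(C\sqrt j)^i$, so (8) gives the preliminary bound
$$\|L_j\|_{4j}\le(C\sqrt j)^j\qquad(j\ge1).\tag{12}$$

We use (12) only for small orders. Fix $m\ge2$, let $J=\lceil\log m\rceil<m$, and define
$$G=M\exp\Big(-\sum_{i\le J}L_i\Big)=\exp\Big(\sum_{i>J}L_i\Big).$$
The first expression will bound the size of $G_j$, and the second its slack.

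Let $K=C_1\sqrt J$ for a sufficiently large constant $C_1$. By (11) and the inequality $(j/i)^i\le e^j$,
$$\|M_i\|_{4j}\le e^jK^i\qquad(0\le i\le j).$$
By (12) and Lemma 8 with $h=1$,
$$\|L_i\|_{4j}\le jK^i\qquad(i\le\min(J,j)).$$
Expand the first expression for $G$, weight degree $i$ by $(2K)^{-i}$, and use submultiplicativity. This gives
$$(2K)^{-j}\|G_j\|_{4j}\le\Big(\sum_{i\ge0}e^j2^{-i}\Big)\exp\Big(\sum_{i\ge1}j2^{-i}\Big)=2e^{2j}.$$
Hence $\|G_j\|_{4j}\le(4e^2K)^j$ for $j\ge1$.

By the second expression, $G_j$ is a sum of products of at most $j/J$ polynomials $L_i$. It therefore has slack $j/J$. Since $m^{1/J}\le e$, Lemma 8 gives, for $j\le m$,
$$\|G_j\|_{4m}\le3^j\,m^{j/J}\,(4e^2K)^j\le(12e^3K)^j.$$

As $m>J$, we have $L_m=(\log G)_m$. So (8) yields $\|L_m\|_{4m}\le(24e^3K)^m$. Finally, apply Lemma 8 with $N=d$ and $h=1$, and evaluate at $z=1/d$:
$$\frac{\|\kappa_m\|_F}{m!}\le\|L_m\|_d\le d\,(72e^3K)^m\le d\,(C\log m)^{m/2}.\qquad∎$$
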